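# Cluster sets of visco-penalization curves

Claude

*Autonomous unpublished manuscript*

**Key words:** Approximating curve, cluster set, monotone operator, Moreau envelope, viscosity, Yosida approximation.

**Abstract**

The visco-penalization curve of two maximal monotone operators $A$ and $B$ on a real Hilbert space is obtained by replacing $A$ with its Yosida approximation of index $\phi(\varepsilon)$ and adding a viscosity term $\varepsilon V$. Its known convergence to a distinguished zero of $A+B$ rests on the maximality of $A+B$ and on the condition $\phi(\varepsilon)/\varepsilon\to0$. We describe what happens when either hypothesis is dropped, for continuous $\phi$ tending to $0$.

First, given such a $\phi$ with $\phi(\varepsilon)/\varepsilon\to0$ and a nonempty closed convex set $Z$, we characterize the compact limit sets produced by pairs with zero set $Z$. Besides the distinguished zero, they are the continua in an explicit region that meets $Z$ only at that zero. The only further restriction is that, if $Z$ has finite codimension, the continuum and $Z$ lie in a common closed hyperplane.

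Second, we consider the minimization of $f+g$ in Euclidean space, where $f$ is finite and convex, $g$ is closed and convex, the solution set is nonempty and compact, and $f$ is $C^{1,\alpha}$ near it. The condition $\phi(\varepsilon)^{1+\alpha}/\varepsilon\to0$ suffices for convergence, and it is sharp for $V=\mathrm{Id}$ in dimension at least two. If this ratio tends to infinity and the solution set has empty interior, the possible cluster sets are exactly its subcontinua.

## 1 Problem statement

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $\mathcal H$, and suppose that $Z=\operatorname{zer}(A+B)$ is nonempty and closed. This set is always convex [4, Corollary 3.7]. We study the selection of a point of $Z$ by an operator $V$, under the following standing assumption.

**Assumption 1.1**

(i) $V\colon\mathcal H\to2^{\mathcal H}$ is maximal monotone and bounded on bounded sets. There is an increasing function $c\colon[0,+\infty[\to[0,+\infty[$, vanishing only at $0$, such that $c(t)/t\to+\infty$ as $t\to+\infty$ and
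$$(\forall(x,v)\in\operatorname{gr}V)(\forall(x',v')\in\operatorname{gr}V)\quad\langle x-x'\mid v-v'\rangle\ge c(\|x-x'\|).\tag{1.1}$$

(ii) $\phi\colon\,]0,1[\,\to\,]0,1[$ is continuous, and $\phi(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

Under (i), $\operatorname{dom}V=\mathcal H$, and $M+V$ has exactly one zero for every maximal monotone $M$ [10, Lemma 2.2]. Hence there is a unique $x_0$ such that $0\in N_Zx_0+Vx_0$. For $\varepsilon$ and $\lambda$ in $]0,1[$, there is also a unique $x_{\varepsilon,\lambda}$ such that
$$0\in{}^{\lambda}\!Ax_{\varepsilon,\lambda}+Bx_{\varepsilon,\lambda}+\varepsilon Vx_{\varepsilon,\lambda}.\tag{1.2}$$
The *visco-penalization curve* is $x_\varepsilon=x_{\varepsilon,\phi(\varepsilon)}$. It combines viscosity regularization [2, 9] with partial Yosida regularization [12].

Combettes and Hirstoaga [10, Theorem 3.1] proved that $x_\varepsilon\to x_0$ if $A+B$ is maximal monotone, $\phi(\varepsilon)/\varepsilon\to0$, $c$ is continuous, and an interiority or angle condition holds. For $V=\mathrm{Id}$, Moudafi [13] had announced convergence without the last condition, a claim questioned in [10, Remark 3.5]. A short argument shows that the last two hypotheses can indeed be removed (Proposition 2.3). This paper is about the first two.

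It is natural to try to remove maximality. The inclusion (1.2) is well posed without it, limits of Yosida approximations are a standard substitute for a nonmaximal sum [3], and some splitting methods converge strongly to a zero of $A+B$ without it [1]. We determine exactly what survives. Set
$$\Omega=\big\{p\in\mathcal H\mid(\exists\,w\in Vp)(\forall z\in Z)\;\;\langle p-z\mid w\rangle\le0\big\}.\tag{1.3}$$
For $V=\mathrm{Id}$, this is the intersection of the closed balls with diameters $[0,z]$, $z\in Z$.

Fix $Z$, and fix $\phi$ with $\phi(\varepsilon)/\varepsilon\to0$. Our main result (Theorem 3.2) states that a nonempty compact set $K\ne\{x_0\}$ is the limit set of the curve for some pair with zero set $Z$ if and only if

- $K$ is a connected subset of $\Omega$, and
- $Z$ has infinite codimension, or $Z\cup K$ lies in a closed hyperplane.

For example, let $V=\mathrm{Id}$ and $Z=\{z\}$ with $z\neq0$. In $\mathbb R^d$, the cluster sets are the continua in the ball with diameter $[0,z]$ that lie in a hyperplane through $z$. In $\ell^2$, they are all the closed subsets of that ball (Corollary 3.3). Thus the curve can be dense in a ball although the problem has only one solution.

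In Theorem 4.1 we keep maximality and the interiority condition, and relax the condition on $\phi$. The setting is convex minimization in Euclidean space, with a compact solution set and a finite first term that is $C^{1,\alpha}$ near it. The threshold becomes $\phi(\varepsilon)^{1+\alpha}=o(\varepsilon)$. When $\phi(\varepsilon)^{1+\alpha}/\varepsilon\to+\infty$ and $Z$ has empty interior, the cluster sets are the continua in $Z$ itself.

The closest counterexamples known to us concern other curves and iterations: central and Tikhonov paths [7], under-relaxed cyclic projections [11], and nonconvex alternating projections with a continuum of cluster points [6]. They are individual examples, and we know of no earlier description of the cluster sets of (1.2). We borrow the primal-dual operator of [8], the parallel composition of [5], and the idea of making two unbounded skew operators cancel, which appears in [4, Example 3.11].

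Section 2 contains the necessary conditions and the ingredients of the construction. Section 3 treats nonmaximal sums, and Section 4 treats large Yosida indices.

### 1.1 Notation

We write $\operatorname{dom}M$, $\operatorname{gr}M$, and $\operatorname{zer}M$ for the domain, graph, and zero set of an operator $M$. Its Yosida approximation is ${}^\lambda\!M=(\mathrm{Id}-(\mathrm{Id}+\lambda M)^{-1})/\lambda$, so that $u={}^\lambda\!Mx$ if and only if $u\in M(x-\lambda u)$. For a closed convex set $C$, the symbols $P_C$, $d_C$, and $N_C$ denote the projector, distance function, and normal cone operator. The class of proper lower semicontinuous convex functions is $\Gamma_0(\mathcal H)$, and ${}^\lambda\!f$ is the Moreau envelope of $f$. Standard facts on these objects are in [5]. In particular, the sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other [14].

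The *cluster set* of the curve consists of the strong limits of sequences $(x_{\varepsilon_n})$ with $\varepsilon_n\to0$. A nonempty compact set $K$ is the *limit set* of the curve if it is the cluster set and $d_K(x_\varepsilon)\to0$. For a bounded curve in finite dimension, the two notions coincide. A *continuum* is a nonempty compact connected set. The *codimension* of $Z$ is the algebraic codimension of $\operatorname{span}(Z-Z)$. The letter $\beta$ denotes positive constants that may change from line to line.

## 2 Preliminary results

Throughout, Assumption 1.1 is in force. With $x=x_{\varepsilon,\lambda}$ we associate $u={}^\lambda\!Ax$ and a point $v\in Vx$ such that
$$u\in A(x-\lambda u)\quad\text{and}\quad-u-\varepsilon v\in Bx.\tag{2.1}$$
Equivalently, $(-\varepsilon v,-\lambda u)\in\mathcal M(x,u)$, where $\mathcal M\colon(x,u)\mapsto(Bx+u)\times(A^{-1}u-x)$. The operator $\mathcal M$ is maximal monotone, and the first component of each of its zeros lies in $Z$ [8].

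**Lemma 2.1** *The set $\Omega$ is bounded, and $\Omega\cap Z=\{x_0\}$.*

*Proof.* Fix $z\in Z$ and $w'\in Vz$. If $p\in\Omega$, then (1.1) gives $c(\|p-z\|)\le\|w'\|\,\|p-z\|$, which bounds $p$. The second assertion is the definition of $x_0$. □

**Lemma 2.2** *The map $(\varepsilon,\lambda)\mapsto(x,u)$ is continuous. Consequently, a limit set of the curve is a continuum.*

*Proof.* Let $(x',u')$ correspond to $(\varepsilon',\lambda')$. The monotonicity of $\mathcal M$ and (1.1) give
$$\varepsilon'c(\|x-x'\|)+\lambda'\|u-u'\|^2\le|\varepsilon-\varepsilon'|\,\|v\|\,\|x-x'\|+|\lambda-\lambda'|\,\|u\|\,\|u-u'\|.$$
Let $(\varepsilon',\lambda')\to(\varepsilon,\lambda)$. Since $c$ is superlinear, $(x',u')$ stays bounded, and it therefore converges to $(x,u)$.

If a limit set split into two disjoint nonempty compact parts, the continuous curve would cross the gap between them for arbitrarily small $\varepsilon$. This contradicts $d_K(x_\varepsilon)\to0$. □

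**Proposition 2.3** *Let $A$ and $B$ be maximal monotone, with $Z=\operatorname{zer}(A+B)$ nonempty and closed. Suppose that $\phi(\varepsilon)/\varepsilon\to0$, and let $K$ be the cluster set of the curve. Then the following hold.*

(i) *The curve is bounded as $\varepsilon\downarrow0$, and $K\subset\Omega$.*

(ii) *If $A+B$ is maximal monotone, then $x_\varepsilon\to x_0$.*

(iii) *If $Z$ has finite codimension and $x_\varepsilon\not\to x_0$, then $Z\cup K$ lies in a closed hyperplane.*

*Proof.* Write $\lambda=\phi(\varepsilon)$. For $(a,a^*)\in\operatorname{gr}A$ and $(b,b^*)\in\operatorname{gr}B$, (2.1) gives
$$\langle x-\lambda u-a\mid u-a^*\rangle\ge0\quad\text{and}\quad\langle x-b\mid u+\varepsilon v+b^*\rangle\le0.\tag{2.2}$$
When $a=b=z$, it follows that
$$\langle x-z\mid a^*+b^*+\varepsilon v\rangle+\frac\lambda2\|u\|^2\le\frac\lambda2\|a^*\|^2.\tag{2.3}$$

(i): For $z\in Z$ we may take $b^*=-a^*$. Hence
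$$(\forall z\in Z)\quad\limsup_{\varepsilon\downarrow0}\,\langle x-z\mid v\rangle\le0.\tag{2.4}$$
By (1.1), $x$ is bounded, and so is $v$. Suppose that $x\to p$ along a sequence. Then a subsequence of the points $v$ converges weakly to some $w\in Vp$, and (2.4) gives $p\in\Omega$.

We also obtain $\lambda\|u\|^2=O(\varepsilon)$ from (2.3). Thus $\lambda u\to0$, and
$$Z\cup K\subset\overline{\operatorname{dom}}\,A\cap\overline{\operatorname{dom}}\,B.\tag{2.5}$$

(ii): Take $v_0\in Vx_0$ with $-v_0\in N_Zx_0$. By (1.1) and (2.4),
$$c(\|x-x_0\|)\le o(1)-\langle x-x_0\mid v_0\rangle.$$
So $x_\varepsilon\to x_0$ whenever all weak sequential cluster points lie in $Z$. By (2.3), such a point $p$ satisfies $\langle p-z\mid z^*\rangle\le0$ for every $(z,z^*)\in\operatorname{gr}(A+B)$. Maximality then gives $p\in Z$.

(iii): By the preceding argument, $x\rightharpoonup p\notin Z$ along some sequence of parameters. Let $(u_n)$ be the corresponding values of $u$. Then $\|u_n\|\to+\infty$. Otherwise, a weak cluster point $\bar u$ of $(u_n)$ would satisfy $0\in\mathcal M(p,\bar u)$. From (2.2),
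$$(\forall a\in\operatorname{dom}A)(\forall b\in\operatorname{dom}B)\quad\sup_n\,\langle a-b\mid u_n\rangle<+\infty.\tag{2.6}$$

Choose a finite-dimensional subspace $E$ with $\operatorname{span}(Z-Z)+E=\mathcal H$. By (2.6), the vectors $u_n/(1+\|P_Eu_n\|)$ are weakly bounded, hence bounded. Therefore $(u_n/\|u_n\|)$ has a weak cluster point $e\ne0$. Using (2.6) again, $\langle a-b\mid e\rangle\le0$ on $\operatorname{dom}A\times\operatorname{dom}B$. By (2.5), $\langle\cdot\mid e\rangle$ is constant on $Z\cup K$. □

**Lemma 2.4** *Every continuum $K$ is the set of cluster points of a sequence $(p_n)_{n\in\mathbb N}$ in $K$ such that $p_{n+1}-p_n\to0$.*

*Proof.* Any two points of $K$ can be joined by a finite chain in $K$ with steps at most $1/k$. For $k=1,2,\ldots$, append such a chain passing through every point of a finite $1/k$-net of $K$. □

**Lemma 2.5** *Let $Z$ be a closed convex set of infinite codimension that contains $0$. Then every sequence $(\eta_k)$ of positive numbers admits an orthonormal sequence $(e_k)$ such that*
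$$(\forall k)(\forall z\in Z)\quad|\langle z\mid e_k\rangle|\le\eta_k\max\{1,\|z\|\}.$$

*Proof.* Let $Z_1$ be the intersection of $Z$ with the closed unit ball, and set $\sigma(e)=\sup_{z\in Z_1}|\langle z\mid e\rangle|$. Suppose that $\sigma\ge\eta\|\cdot\|$ on $E^\perp$, for some $\eta>0$ and some finite-dimensional subspace $E$. By separation, the weakly compact convex set $P_{E^\perp}(Z_1-Z_1)$ then contains a ball of $E^\perp$. Hence $\operatorname{span}Z+E=\mathcal H$, which is excluded.

We can therefore choose an orthonormal sequence with $\sigma(e_k)\le\eta_k$ by induction. It remains to note that $z/\max\{1,\|z\|\}\in Z_1$ for every $z\in Z$. □

The next lemma provides a vector $e$ that will serve as a normal to $Z$, even when $Z$ lies in no closed hyperplane.

**Lemma 2.6** *Let $Z$ be a closed convex set containing $0$, let $P\subset\mathcal H$, and let $0<\delta_k\le4^{-k}$ for $k\ge1$. Suppose that $Z$ has infinite codimension, or that $Z\cup P$ lies in a closed hyperplane. Then there exist $S\colon\mathcal H\to2^{\mathcal H}$, vectors $e$ and $r$, and $\theta\ge0$ with the following properties.*

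(i) *$S$ and $-S$ are maximal monotone, $\operatorname{gr}S$ is a closed vector subspace, and $P\subset\overline{\operatorname{dom}}\,S$.*

(ii) *For every $z\in Z$, there is $s\in Sz$ with $\langle s\mid e\rangle\le\langle z\mid r\rangle+\theta$.*

(iii) *$\|e\|\le1$ and $e\notin\operatorname{dom}S$.*

(iv) *For every $k\geq1$, there is $(h_k,e_k)\in\operatorname{gr}S$ with $\|h_k\|\le\delta_k$, $\|e_k\|=1$, and $\langle e\mid e_k\rangle\ge2^{-k}$.*

*Proof.* If $Z\cup P\subset\{e\}^\perp$ with $\|e\|=1$, take $S=N_{\{e\}^\perp}$, $r=0$, $\theta=0$, and $(h_k,e_k)=(0,e)$.

Otherwise, Lemma 2.5 gives an orthonormal family $(e_k,e_k')_{k\ge1}$ such that $|\langle z\mid e_k\rangle|$ and $|\langle z\mid e_k'\rangle|$ are at most $2^{-k}\delta_k\max\{1,\|z\|\}$ on $Z$. Set
$$Sx=\sum_{k\ge1}\delta_k^{-1}\big(\langle x\mid e_k'\rangle e_k-\langle x\mid e_k\rangle e_k'\big)$$
wherever the series converges. This is a densely defined skew-adjoint operator, so (i) holds. Items (iii) and (iv) hold with $e=\sum_k2^{-k}e_k$ and $h_k=\delta_ke_k'$.

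The series converges uniformly on bounded subsets of $Z$. Hence the function equal to $-\langle S\cdot\mid e\rangle$ on $Z$ and to $+\infty$ elsewhere belongs to $\Gamma_0(\mathcal H)$. It has a continuous affine minorant, which gives (ii). □

Property (i) implies that
$$(\forall(x,s)\in\operatorname{gr}S)(\forall(x',s')\in\operatorname{gr}S)\quad\langle x\mid s'\rangle+\langle x'\mid s\rangle=0.\tag{2.7}$$

The last ingredient is a monotone operator whose strength can be raised and lowered as an auxiliary variable $y$ decreases.

**Lemma 2.7** *Let $C$ be nonempty, closed, and convex. Let $w\colon\,]0,+\infty[\,\to\,]0,+\infty[$ be such that $w(y)/y$ is nonincreasing and $y\,w(y)$ is nondecreasing. Then*
$$(q,y)\mapsto w(y)\Big(q-P_Cq,\;-\frac{d_C^2(q)}{2y}\Big)$$
*is monotone on $\mathcal H\times\,]0,+\infty[$.*

*Proof.* Take $(q,y)$ and $(q',y')$, and set $t=d_C(q)$, $t'=d_C(q')$, $w=w(y)$, and $w'=w(y')$. By convexity of $d_C$, we have $\langle q-q'\mid q-P_Cq\rangle\ge t(t-t')$, and symmetrically. The monotonicity pairing is therefore at least
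$$\frac{y+y'}{2y}\,wt^2+\frac{y+y'}{2y'}\,w't'^2-(w+w')tt'\ \ge\ \sqrt{ww'}\,\bigg(\sqrt{\frac y{y'}}+\sqrt{\frac{y'}y}-\sqrt{\frac w{w'}}-\sqrt{\frac{w'}w}\bigg)tt'.$$
The right-hand side is nonnegative because $|\log(w/w')|\le|\log(y/y')|$. □

## 3 The case of a nonmaximal sum

We first show that the curve can follow a prescribed sequence in $\Omega$. The operators depend on $\phi$, but the same pair works for every smaller continuous Yosida index.

**Theorem 3.1** *Suppose that Assumption 1.1 holds and that $\phi(\varepsilon)/\varepsilon\to0$. Let $Z$ be nonempty, closed, and convex. Let $(p_n)_{n\in\mathbb N}$ be a sequence in $\Omega$, not identically equal to $x_0$, such that $p_{n+1}-p_n\to0$. Suppose that one of the following holds:*

(a) *$Z$ has infinite codimension.*

(b) *$Z\cup\{p_n\}_{n\in\mathbb N}$ lies in a closed hyperplane.*

*Then there exist maximal monotone operators $A$ and $B$, with $\operatorname{gr}B$ affine and $\operatorname{zer}(A+B)=Z$, that have the following property. For every continuous $\lambda\colon\,]0,1[\,\to\,]0,1[$ with $\lambda\le\phi$, there are integers $n(\varepsilon)\to+\infty$ such that*
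$$x_{\varepsilon,\lambda(\varepsilon)}-p_{n(\varepsilon)}\to0\quad\text{as}\quad\varepsilon\downarrow0,$$
*and $n(\cdot)$ takes all sufficiently large values on every interval $]0,\eta[$. In particular, this curve and the sequence $(p_n)$ have the same cluster points.*

*Proof.* After translating all the data, including $V$, we may assume that $0\in Z$.

*Step 1: Choice of the parameters.* Take a strictly decreasing sequence $(\varepsilon_k)_{k\geq1}$ in $]0,1[$, tending to $0$, such that $\sqrt{\phi(\varepsilon)/\varepsilon}\le4^{-k}$ on $]0,\varepsilon_k]$. Set $\mu(\varepsilon)=2^{-k}$ on $]\varepsilon_{k+1},\varepsilon_k]$, and define
$$\psi(t)=\sup_{0<\varepsilon\le\varepsilon_1}\min\{\mu(\varepsilon),t/\varepsilon^2\}.$$
Splitting the supremum at $\varepsilon=t^{1/4}$ shows that $\psi(t)\to0$ as $t\downarrow0$.

Apply Lemma 2.6 with $P=\{p_n\}_{n\in\mathbb N}$ and $\delta_k=4^{-k}\varepsilon_{k+1}$. Choose $(p_n',s_n)\in\operatorname{gr}S$ with $\|p_n'-p_n\|\le2^{-n}$. Then choose $\kappa_n\ge1$ such that
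$$\|s_n\|\,\psi(1/\kappa_n)\le2^{-n}.\tag{3.1}$$
Set $b_0=1$. For $n\ge1$, define recursively
$$\Lambda_n=2+\sum_{k=0}^{n+1}\kappa_k+\sum_{k=0}^{n-1}\frac1{b_k},$$
and take $b_n>0$ so small that
$$\kappa_nb_n\le2^{-n}b_{n-1}^2\quad\text{and}\quad(\Lambda_n+\|s_n\|)\,\psi(b_n)\le2^{-n}.\tag{3.2}$$

For $n\in\mathbb N$ and $y>0$, set
$$C_n=\overline{\operatorname{conv}}\big(Z\cup\{p_k'\mid|k-n|\le1\}\big),\qquad w_n(y)=\min\Big\{1,\frac y{b_{n+1}},\frac{b_n}y\Big\}.$$
We add one further set and weight:
$$C_{-1}=Z,\qquad w_{-1}(y)=\sum_{k\ge0}\kappa_k\min\{y,b_k\}.$$
All these weights satisfy the hypotheses of Lemma 2.7, and $w_{-1}(y)/y\to+\infty$ as $y\downarrow0$. Since $b_{k+1}\le b_k/2$ and $\sum_k\kappa_kb_k<+\infty$, the sum $\sum_{k\ge-1}w_k(y)$ is bounded by a constant $\omega$.

If $n\ge1$ and $b_{n+1}<y\le b_n$, then
$$w_n(y)=1,\qquad w_{-1}(y)\ge\kappa_ny,\qquad\sum_{k\ge-1,\ |k-n|\ge2}w_k(y)\le\Lambda_ny.\tag{3.3}$$
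For the last bound, use $w_k(y)\le y/b_{k+1}$ when $0\le k\le n-2$, and $w_k(y)\le b_k/y$ when $k\ge n+2$. The tails are controlled by (3.2), which gives $\sum_{k\ge n+2}\kappa_kb_k\le y^2$.

*Step 2: The operators.* Write $P_k=P_{C_k}$ and $d_k=d_{C_k}$. Since $Z\subset C_k$, we have $d_k\le d_Z$. For $y>0$, set
$$G(q,y)=\sum_{k\ge-1}w_k(y)(q-P_kq),\qquad U(q,y)=\frac1{2y}\sum_{k\ge-1}w_k(y)d_k^2(q).$$
These series converge locally uniformly, and $\|G(q,y)\|\le\omega d_Z(q)$. Define an operator on $\mathcal H\times\mathbb R$ by
$$M(q,y)=\begin{cases}\{(G(q,y),-U(q,y))\},&\text{if }y>0;\\ \{0\}\times\,]-\infty,0],&\text{if }y=0\text{ and }q\in Z;\\ \varnothing,&\text{otherwise.}\end{cases}$$
We shall repeatedly use the projection inequality in the form
$$(\forall p\in C_k)\quad\langle q-p\mid q-P_kq\rangle-\tfrac12d_k^2(q)\ge\tfrac12d_k^2(q).\tag{3.4}$$
Lemma 2.7 and (3.4) show that $M$ is monotone.

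To prove maximality, let $((q,y),(g,-t))$ be monotonically related to $\operatorname{gr}M$. Comparison with the ray $M(0,0)$ gives $y\ge0$. If $y>0$, the continuity of $M$ near $(q,y)$ gives $(g,-t)\in M(q,y)$.

Suppose that $y=0$. Comparison with $(q,y')$ gives $t\ge U(q,y')$ for all $y'>0$. Hence $t\ge0$, and $q\in Z$ because $w_{-1}(y')/y'$ is unbounded. Comparison with $(q+\rho g,y')$, where $\rho>0$, gives
$$\omega\rho^2\|g\|^2-\rho\|g\|^2+y't\ge0.$$
Letting $y'\downarrow0$ and taking $\rho$ small, we obtain $g=0$. Thus $M$ is maximal monotone.

Now set
$$T(q,y)=(Sq-yr)\times\{y+\langle q\mid r\rangle+\theta\},\qquad L(q,y)=q+ye.$$
The operator $T$ is maximal monotone, and its domain meets $\operatorname{int}\operatorname{dom}M$. Hence $M+T$ is maximal monotone. Define $B=-S$, and define $A$ by
$$\operatorname{gr}A=\big\{(L(q,y),u)\mid L^*u\in(M+T)(q,y)\big\}.\tag{3.5}$$

The operator $A$ is monotone. Moreover, $M+T+L^*L$ is maximal and strongly monotone, because the quadratic form $y^2+\|q+ye\|^2$ is coercive. So, for every $a\in\mathcal H$, there is $(q,y)$ with $L^*(a-L(q,y))\in(M+T)(q,y)$. This says that $\mathrm{Id}+A$ is surjective. By Minty's theorem, $A$ is maximal monotone.

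Every point of $\operatorname{dom}A$ has the form $q+ye$ with $q\in\operatorname{dom}S$, and this decomposition is unique since $e\notin\operatorname{dom}S$. If the point also lies in $\operatorname{dom}B$, then $y=0$, so it lies in $Z$. Conversely, let $z\in Z$ and take $s$ as in Lemma 2.6(ii). Then $s\in Az$ and $-s\in Bz$. Hence $\operatorname{zer}(A+B)=Z$.

*Step 3: A priori bounds.* Let $\varepsilon\le\varepsilon_1$ and $\lambda=\lambda(\varepsilon)$. By (2.1) and (3.5), there are $(q,y)$ and $(g,-t)\in M(q,y)$ such that
$$x-q=\lambda u+ye,\qquad\langle u\mid e\rangle=y+\langle q\mid r\rangle+\theta-t,\tag{3.6}$$
and
$$u-g+yr\in Sq,\qquad u+\varepsilon v\in Sx.\tag{3.7}$$

Take any $(p,s)\in\operatorname{gr}S$. By (2.7) and (3.7),
$$\langle q-p\mid u-g+yr-s\rangle=0=\langle x-p\mid u+\varepsilon v-s\rangle.$$
Subtracting and using (3.6), we obtain the identity
$$\Sigma(p)+\lambda\langle u\mid u-s\rangle+y^2+\varepsilon\langle x-p\mid v\rangle=y\big(\langle s\mid e\rangle-\langle p\mid r\rangle-\theta\big),\tag{3.8}$$
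where, with the convention $w_k(0)=0$,
$$\Sigma(p)=\langle q-p\mid g\rangle-yt=\sum_{k\ge-1}w_k(y)\Big(\langle q-p\mid q-P_kq\rangle-\tfrac12d_k^2(q)\Big).$$

First take $(p,s)=(0,0)$. By (3.4), $\langle x\mid v\rangle\le0$, so $x$ and $v$ are bounded. In turn,
$$\sum_{k\ge-1}w_k(y)d_k^2(q)+\lambda\|u\|^2+y^2\le\beta\varepsilon.\tag{3.9}$$
In particular, $y\to0$, $x-q\to0$, and $q$ and $g$ are bounded.

We need a better bound on $y$. By (3.7), $g-yr+\varepsilon v\in S(x-q)$. Pair this inclusion with $(h_k,e_k)$, using (2.7). Together with (3.6) and (3.9), this yields
$$2^{-k}y\le\langle x-q\mid e_k\rangle+\lambda\|u\|\le\beta\big(\delta_k+\sqrt{\lambda\varepsilon}\,\big).$$
Choosing $k$ so that $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$, we get
$$y/\varepsilon\le\beta\mu(\varepsilon).\tag{3.10}$$

Finally, (3.8) gives, for every $(p,s)\in\operatorname{gr}S$,
$$\langle x-p\mid v\rangle\le-\frac{\Sigma(p)}\varepsilon+\frac{\lambda}{4\varepsilon}\|s\|^2+\frac y\varepsilon\big(\|s\|+\|p\|\,\|r\|\big).\tag{3.11}$$

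*Step 4: The point $q$ is not too close to $Z$.* We claim that
$$\liminf_{\varepsilon\downarrow0}\,d_Z(q)/\varepsilon>0.\tag{3.12}$$
Suppose that $d_Z(q)=o(\varepsilon)$ along a sequence. For each fixed $p$, we then have $\Sigma(p)=o(\varepsilon)$. By (3.10) and (3.11), $\limsup\langle x-p\mid v\rangle\le0$ for every $p\in\operatorname{dom}S$. Since $v$ is bounded, this extends to $p\in\overline{\operatorname{dom}}\,S$.

For each $j$, let $v_j\in Vp_j$ be as in (1.3). Fix $j$ with $p_j\ne x_0$. Along the same sequence,
$$c(\|x-p_j\|)\le\langle x-p_j\mid v-v_j\rangle\le o(1)+\|v_j\|\,d_Z(x)\to0.$$
Hence $p_j\in Z$, which contradicts Lemma 2.1. This proves (3.12).

*Step 5: Conclusion.* By (3.12), $y>0$ for small $\varepsilon$. Define $n=n(\varepsilon)$ by $b_{n+1}<y\le b_n$. Then $n\to+\infty$ as $\varepsilon\downarrow0$.

From (3.3), (3.6), and (3.9),
$$\tfrac12\kappa_nd_Z^2(q)\le U(q,y)=t\le\beta+\|u\|\le\beta\sqrt{\varepsilon/\lambda}.$$
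With (3.12), this gives $\sqrt{\lambda/\varepsilon}\le\beta/(\kappa_n\varepsilon^2)$. We also have $\sqrt{\lambda/\varepsilon}\le\mu(\varepsilon)$. Similarly, $y/\varepsilon$ is bounded both by (3.10) and by $b_n/\varepsilon^2$. Therefore
$$\sqrt{\lambda/\varepsilon}\le\beta\psi(1/\kappa_n)\quad\text{and}\quad y/\varepsilon\le\beta\psi(b_n).\tag{3.13}$$

Since $p_n'\in C_{n-1}\cap C_n\cap C_{n+1}$, the three corresponding terms of $\Sigma(p_n')$ are nonnegative by (3.4). The sequence $(p_n')$ is bounded, so (3.3) gives $\Sigma(p_n')\ge-\beta\Lambda_ny$. Insert $(p_n',s_n)$ in (3.11), and use (3.13), (3.1), and (3.2). We obtain
$$\langle x-p_n\mid v\rangle\le\beta2^{-n}.\tag{3.14}$$

On the other hand, set $\eta_n=\max_{|k-n|\le1}\|p_k'-p_n\|$, so that $\eta_n\to0$. The definitions of $v_n$ and $C_n$ give $\langle p_n-\xi\mid v_n\rangle\le\eta_n\|v_n\|$ for all $\xi\in C_n$. Since $w_n(y)=1$, (3.9) yields $d_n(q)\to0$, and hence $d_n(x)\to0$. The sequence $(v_n)$ is bounded. Thus, by (3.14),
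$$c(\|x-p_n\|)\le\langle x-p_n\mid v-v_n\rangle\le\beta2^{-n}+\|v_n\|\big(\eta_n+d_n(x)\big)\to0.$$
So $x-p_n\to0$.

It remains to show that $n(\cdot)$ skips no large value. Since $y>0$ and $y\to0$, it suffices to prove that $y$ depends continuously on $\varepsilon$. By Lemma 2.2, $q+ye=x-\lambda u$ does. Along a sequence of parameters converging to some $\varepsilon>0$, suppose that $y\to\bar y$. Then $q$ converges to some $\bar q$, while the points $u-g+yr\in Sq$ remain bounded. As $\operatorname{gr}S$ is weakly closed, $\bar q\in\operatorname{dom}S$. The uniqueness of the decomposition $q+ye$ identifies $\bar y$ with the value of $y$ at $\varepsilon$. □

We can now characterize the limit sets.

**Theorem 3.2** *Suppose that Assumption 1.1 holds and that $\phi(\varepsilon)/\varepsilon\to0$. Let $Z$ be nonempty, closed, and convex, and let $K$ be nonempty and compact. Then the following are equivalent.*

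(i) *There exist maximal monotone operators $A$ and $B$ such that $\operatorname{zer}(A+B)=Z$ and $K$ is the limit set of $(x_\varepsilon)_{\varepsilon\in]0,1[}$.*

(ii) *Either $K=\{x_0\}$, or $K$ is a connected subset of $\Omega$ and one of the following holds:*

  (a) *$Z$ has infinite codimension.*

  (b) *$Z\cup K$ lies in a closed hyperplane.*

*Proof.* (i)⇒(ii): Combine Lemma 2.2 with Proposition 2.3(i) and (iii).

(ii)⇒(i): If $K=\{x_0\}$, take $A=N_Z$ and $B=0$, and use Proposition 2.3(ii). Otherwise, apply Theorem 3.1 to the sequence given by Lemma 2.4. □

In infinite dimension, a cluster set need be neither compact nor connected. For Tikhonov viscosity and zero sets of infinite codimension, all cluster sets can be described.

**Corollary 3.3** *Suppose that $V=\mathrm{Id}$, that Assumption 1.1(ii) holds, and that $\phi(\varepsilon)/\varepsilon\to0$. Let $Z$ be a nonempty closed convex set of infinite codimension with $0\notin Z$. Then the cluster sets produced by maximal monotone pairs with $\operatorname{zer}(A+B)=Z$ are exactly the closed separable subsets of $\Omega$, including the empty set.*

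*Proof.* The cluster set of a continuous curve is closed and separable, and it lies in $\Omega$ by Proposition 2.3(i).

For the converse, note that $\Omega$ is convex and $x_0=P_Z0\ne0$. Set $\delta=\|x_0\|/5$. We first show that
$$\text{for every finite-dimensional subspace }E,\text{ some }\xi\in\Omega\text{ satisfies }d_E(\xi)\ge\delta.\tag{3.15}$$
Apply Lemma 2.5 to $Z-x_0$ with $\eta_k\to0$. Set
$$z_k=P_Z(x_0+e_k/2),\qquad a_k=x_0+e_k/2-z_k.$$
Then $\|z_k-x_0\|\le1/2$ and $\|z_k-x_0\|^2\le\langle z_k-x_0\mid e_k\rangle/2\to0$. Hence $a_k-e_k/2\to0$, and
$$\sup_{z\in Z}\,\langle z\mid a_k\rangle=\langle z_k\mid a_k\rangle\to0.$$
The points $\xi_k=(x_0-\|x_0\|a_k)/2$ therefore satisfy
$$\|\xi_k\|^2\to\tfrac5{16}\|x_0\|^2,\qquad\liminf_k\,\inf_{z\in Z}\,\langle\xi_k\mid z\rangle\ge\tfrac12\|x_0\|^2.$$
So $\xi_k\in\Omega$ for large $k$. As $\liminf_k d_E(\xi_k)\ge\|x_0\|/4$, we obtain (3.15).

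Let $K\subset\Omega$ be nonempty, closed, and separable. Take a sequence $(q_j)$ in $K$ whose set of cluster points is $K$. Using (3.15), choose recursively $\zeta_j\in\Omega$ at distance at least $\delta$ from
$$E_j=\operatorname{span}\{q_0,\ldots,q_{j+1},\zeta_0,\ldots,\zeta_{j-1}\}.$$
Subdivide the polygonal path $q_0,\zeta_0,q_1,\zeta_1,\ldots$ with mesh tending to $0$, keeping its vertices. This gives a sequence $(p_n)$ in $\Omega$ that clusters at every point of $K$.

A term on the $j$th pair of segments has the form $(1-t)q+t\zeta_j$ with $q\in K\cap E_j$. Its distance to $E_j$ is at least $t\delta$. The limit of a convergent subsequence lies in $\overline{\bigcup_jE_j}$, so $t\to0$ along that subsequence, and the limit lies in $K$.

For $K=\varnothing$, omit the points $q_j$ and use the path $\zeta_0,\zeta_1,\ldots$ The same argument shows that a cluster point of $(p_n)$ would be a cluster point of the $\delta$-separated sequence $(\zeta_j)$. So there is none. In both cases, Theorem 3.1 completes the proof. □

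**Remark 3.4** In [10], an error term of norm $\rho(\varepsilon)=o(\varepsilon)$ is allowed in (1.2). If $x_\varepsilon'$ is the resulting point, then
$$c(\|x_\varepsilon'-x_\varepsilon\|)\le\|x_\varepsilon'-x_\varepsilon\|\,\rho(\varepsilon)/\varepsilon.$$
Hence $x_\varepsilon'-x_\varepsilon\to0$, and our descriptions of cluster and limit sets also apply to these inexact curves.

## 4 The case of large Yosida indices

For general monotone operators, smoothness does not allow the condition $\phi(\varepsilon)/\varepsilon\to0$ to be weakened.

**Remark 4.1** In $\mathbb R^2$, let $R$ be the rotation by $\pi/2$ and let $\|b\|=1$. Take $A=R+b$, $B=-A$, and $V=\mathrm{Id}$, so that $x_0=0$. Then (2.1) reduces to $((\varepsilon+\lambda)\mathrm{Id}+\varepsilon\lambda R)x=\lambda Rb$. Hence
$$\|x_{\varepsilon,\lambda}\|=\frac{\lambda}{\sqrt{(\varepsilon+\lambda)^2+\varepsilon^2\lambda^2}},$$
and $x_\varepsilon\to x_0$ if and only if $\phi(\varepsilon)/\varepsilon\to0$.

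For convex minimization there is more room. Let $\mathcal H$ be finite-dimensional and let $\alpha\in\,]0,1]$. Denote by $\mathcal F_\alpha$ the class of pairs $(f,g)$ such that

- $f\colon\mathcal H\to\mathbb R$ is convex and $g\in\Gamma_0(\mathcal H)$;
- $Z=\operatorname{Argmin}(f+g)$ is nonempty and compact;
- $f$ has an $\alpha$-Hölder continuous gradient on a neighborhood of $Z$.

We take $A=\partial f$ and $B=\partial g$. Then $A+B$ is maximal monotone with zero set $Z$, and the interiority condition of [10, Theorem 3.1(i)] holds.

**Theorem 4.2** *Suppose that Assumption 1.1 holds and that $\mathcal H$ is finite-dimensional. Let $\alpha\in\,]0,1]$. Then the following hold.*

(i) *Let $(f,g)\in\mathcal F_\alpha$. If $\phi(\varepsilon)^{1+\alpha}/\varepsilon\to0$, or if $Z$ has nonempty interior, then $x_\varepsilon\to x_0$.*

(ii) *Suppose that $\phi(\varepsilon)^{1+\alpha}/\varepsilon\to+\infty$, and let $Z$ be a nonempty compact convex set with empty interior. Then the cluster sets produced by pairs in $\mathcal F_\alpha$ with solution set $Z$ are exactly the continua in $Z$.*

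(iii) *Suppose that $V=\mathrm{Id}$, $\dim\mathcal H\ge2$, and $\phi(\varepsilon)^{1+\alpha}/\varepsilon\not\to0$. Then $x_\varepsilon\not\to x_0$ for some pair in $\mathcal F_\alpha$.*

*Proof.* Let $(f,g)\in\mathcal F_\alpha$, and set $\lambda=\phi(\varepsilon)$, $m=\min(f+g)$, and $\Phi_\lambda={}^\lambda\!f+g$. Since $-\varepsilon v\in\partial\Phi_\lambda(x)$,
$$(\forall z\in Z)\quad\Phi_\lambda(x)+\varepsilon\langle x-z\mid v\rangle\le\Phi_\lambda(z)\le m.\tag{4.1}$$
By (1.1), $\langle x-x_0\mid v\rangle$ is bounded below. Hence $\Phi_\lambda\le m+\beta\varepsilon$ on the segment $[x_0,x]$.

Now ${}^\lambda\!f\to f$ uniformly on bounded sets. So all cluster points of bounded selections from these segments lie in $Z$. Since $Z$ is bounded, the curve must be bounded as $\varepsilon\downarrow0$. By Lemma 2.2, its cluster set is a continuum in $Z$.

(i): Fix $z\in Z$ and set $a=\nabla f(z)$, so that $-a\in\partial g(z)$. The subgradient inequalities at $z$ give $\Phi_\lambda\ge m-\lambda\|a\|^2/2$. Moreover,
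$$\Phi_\lambda(z)\le f(z-\lambda a)+\lambda\|a\|^2/2+g(z).$$
Thus (4.1) implies that
$$\varepsilon\langle x-z\mid v\rangle\le f(z-\lambda a)-f(z)+\lambda\|a\|^2.$$
The right-hand side is $O(\lambda^{1+\alpha})$. If $z\in\operatorname{int}Z$, it vanishes for small $\lambda$, because $f=m-g$ is affine on $Z$. Under either hypothesis, therefore, $\limsup\langle x-z\mid v\rangle\le0$ for $z$ in a dense subset of $Z$. Every cluster point then lies in $\Omega\cap Z=\{x_0\}$.

(ii): It remains to realize a given continuum $K\subset Z$. After a change of origin, write $\mathcal H=\mathcal G\times\mathbb R$, with $Z\subset\mathcal G$ and $\mathcal G$ identified with $\mathcal G\times\{0\}$. Let $(p_n)$ be as in Lemma 2.4. Set
$$\delta_n=2^{-n},\qquad\gamma=(1+\operatorname{diam}Z)^{-2},\qquad\chi(t)=\int_0^t\min\{1,\max\{s,0\}\}\,ds,$$
and define
$$\Psi(q,y)=\sum_{n\ge0}\delta_n^{1+\alpha}\,\chi\Big(\frac y{\delta_n}+\gamma\|q-p_n\|^2-2\Big).$$
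This function is finite, convex, and $C^1$. Let $\theta_n\in[0,1]$ be the value of $\chi'$ at the $n$th argument. Then
$$\partial_y\Psi=\sum_n\delta_n^\alpha\theta_n,\qquad\nabla_q\Psi=2\gamma\sum_n\delta_n^{1+\alpha}\theta_n(q-p_n).$$
On $N=\{q\in\mathcal G\mid d_Z(q)<1\}$, we have
$$\theta_n=0\ \text{ if }y\le\delta_n,\qquad\theta_n=1\ \text{ if }y\ge3\delta_n.\tag{4.2}$$

In particular, $\Psi$ vanishes on $N\times\,]-\infty,0]$. On $N\times\,]0,1[$, at most two indices lie in the transition range of (4.2). Hence $\nabla\Psi$ has size $O(y^\alpha)$ and local Lipschitz constant $O(y^{\alpha-1})$ there. For two points at distance $\rho$, use the second estimate if both heights exceed $\rho$, and the first otherwise. This shows that $\nabla\Psi$ is $\alpha$-Hölder continuous on $N\times\,]-1,1[$.

Let $f(q,y)=\Psi(q,y)-y$, and let $g$ be the indicator function of $Z$. Then $(f,g)\in\mathcal F_\alpha$, with solution set $Z$.

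We have $x\in Z$ and $u=\nabla f(q,y)$, where $(q,y)=x-\lambda u$. Since $\|u\|\le\|\nabla f(x)\|=1$, it follows that $\|q-x\|\le\lambda$ and $|y|\leq\lambda$. Moreover,
$$y=\lambda\big(1-\partial_y\Psi(q,y)\big)\in[\lambda/2,\lambda]$$
for small $\varepsilon$. Set $j=\lfloor\log_2(1/\lambda)\rfloor$. By (4.2), $\theta_n=0$ for $n\le j$ and $\theta_n=1$ for $n\ge j+4$. Thus
$$\nabla_q\Psi(q,y)=\Theta\,(q-\bar p),\quad\text{with}\quad\beta^{-1}\lambda^{1+\alpha}\le\Theta\le\beta\lambda^{1+\alpha}.$$
Here $\bar p\in Z$ is an average of the points $p_n$, $n>j$, with weights $O(2^{j-n})$. As $p_{n+1}-p_n\to0$, we have $\bar p-p_j\to0$.

Testing the inclusion $-u-\varepsilon v\in N_Zx$ at $\bar p$ gives
$$\langle q-\bar p\mid x-\bar p\rangle\le\frac\varepsilon\Theta\,\langle\bar p-x\mid v\rangle.\tag{4.3}$$
Since $\varepsilon/\Theta\to0$ and $q-x\to0$, we conclude that $x-p_j\to0$. By continuity of $\phi$, the index $j$ takes all large values as $\varepsilon\downarrow0$. The cluster set is therefore $K$.

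(iii): Use the same construction with $Z=[0,p]$, $p\ne0$, and $p_n\equiv p$. Then $x_0=0$, $\bar p=p$, and $v=x$. The ratio $\varepsilon/\Theta$ is bounded along some sequence $\varepsilon\downarrow0$. If $x\to0$ along this sequence, (4.3) gives $\|p\|^2\le0$, a contradiction. □
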